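# Repeated Denoising in Score-Based Generative Models: Stability Without Data Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based samplers stop at a positive noise level $\sigma$ and finish with a denoising step. For a single use, Beyler and Bach (2025) showed that the regularity of the data decides between half-denoising and full-denoising. We study what happens when the step is repeated, as it is when each model is trained on the output of the previous one. We prove that half-denoising is then stable for *every* data distribution with finite variance. After $n$ generations in dimension $d$, its Wasserstein error is $O(\sigma\sqrt d\,n^{1/4})$. This is sharp, and every other denoising coefficient has worst-case error of order at least $\sigma\sqrt{dn}$. Up to a logarithm, the bound persists when real data are mixed in, and arbitrary learning errors accumulate at most linearly. Without real data or learning errors, we also determine the limit of the recursion for every coefficient and every initial distribution, and we show that the small-noise limits of repeated half-denoising solve the Derrida–Lebowitz–Speer–Spohn equation.

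## 1. Introduction

A diffusion model trained on a distribution $\nu$ on $\mathbb R^d$ does not sample from $\nu$. Even with exact scores and exact integration, the reverse process is stopped early. It produces $Y=X+\sigma Z$, with $X\sim\nu$ and $Z$ an independent standard Gaussian, and returns
$$\varphi_\alpha(Y)=Y+\alpha\sigma^2\nabla\log p_Y(Y).$$
The choice $\alpha=0$ keeps the noise, $\alpha=1$ gives $\mathbb E[X|Y]$ (full-denoising), and $\alpha=1/2$ is the half-denoising of Hyvärinen (2025). We write $T_\alpha\nu$ for the law of the output.

Beyler and Bach (2025) asked which $\alpha$ makes $T_\alpha\nu$ closest to $\nu$. They found that half-denoising has Wasserstein error $O(\sigma^4)$ on smooth densities, but error of order $\sigma$ on singular distributions such as Dirac measures, for which full-denoising is exact. Liang (2025) obtained higher-order corrections, again for smooth densities.

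The output of a model often becomes training data for the next one, and the resulting degradation is known as *model collapse* (Shumailov et al., 2024; Alemohammad et al., 2024). With data distribution $\pi$ and a fraction $\lambda\in[0,1]$ of real data, the ideal recursion is
$$\mu_0=\pi,\qquad \mu_{n+1}=T_\alpha\big(\lambda\pi+(1-\lambda)\mu_n\big).\tag{1}$$
Is there a choice of $\alpha$ for which the errors of successive generations do not build up?

Bertrand et al. (2024) prove local stability of retraining for parametric models given enough real data, and Khelifa et al. (2026a) study the propagation of score errors. The closest work is that of Khelifa et al. (2026b), who solve the variance-preserving version of (1) for $\alpha=0$. In that case the update is linear and contracts the Wasserstein distance, and the limit is an explicit series.

For $\alpha>0$, the denoiser depends on the training distribution, so $T_\alpha$ is nonlinear. The one-step $O(\sigma^4)$ bounds cannot simply be added, because they require derivatives of $\log\mu_n$, which are not controlled from one generation to the next. Our approach replaces regularity by entropy: half-denoising can move a distribution only by increasing its entropy, and the available increase is limited.

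**Contributions.** We assume throughout only that second moments are finite, unless stated otherwise.

- Our main result is that, for half-denoising and every $\pi$,
$$W_2(\mu_n,\pi)\le C\big(\sigma\sqrt d\,(m\log(em))^{1/4}+m\varepsilon\big),\qquad m=\min(n,1/\lambda),$$
where $\varepsilon$ bounds arbitrary errors made at each generation and $C$ is universal. This is sharp up to the logarithm, which disappears when $\lambda=\varepsilon=0$. No other $\alpha$ achieves the exponent $1/4$ (section 3.3).
- If $\pi$ has an $L$-Lipschitz score, half-denoising *any* distribution increases its Kullback–Leibler divergence to $\pi$ by at most $dL^2\sigma^4/8$ (section 3.2).
- For $\lambda=0$, we find the limit of (1) for all $\alpha$ and all $\pi$. It is always Gaussian, with a phase transition at $\alpha=1/2$ (section 4).
- At the transition, the small-noise limits of the recursion solve a fourth-order diffusion equation on the time scale $n\sim\sigma^{-4}$ (section 5).

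## 2. Notations

- We set $t=\sigma^2$, $T=T_{1/2}$ and $\gamma_u=\mathcal N(0,uI)$, and we take $\alpha\in[0,1]$. For $n\ge1$, $m=\min(n,1/\lambda)$, with $m=n$ if $\lambda=0$.
- $\mathcal P_2$ is the set of probability measures on $\mathbb R^d$ with finite second moment, and $W_p$ is the $p$-Wasserstein distance.
- For $\nu\in\mathcal P_2$, $h(\nu)\in[-\infty,\infty)$ is the differential entropy, equal to $-\infty$ if $\nu$ has no density. The entropy power is $N(\nu)=e^{2h(\nu)/d}/(2\pi e)$, and $V(\nu)=\frac1d\operatorname{tr}\operatorname{Cov}(\nu)$.
- Given $\nu$ and $u>0$, $p_u$ is the density of $\nu*\gamma_u$, and
$$s_u=\nabla\log p_u,\qquad H_u=\nabla^2\log p_u,\qquad J_u=I+uH_u,\qquad M_u=I+\tfrac u2H_u.$$
Expectations of these quantities are taken under $p_u$. We write $h_u=h(p_u)$ and $F(u)=\mathbb E\|s_u\|^2$.
- $z_u(y)=y+\frac u2s_u(y)$ is the half-denoiser at noise variance $u$, and $\nu^u$ is the image of $p_u$ under $z_u$. Thus $\nu^t=T\nu$.
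- For a symmetric matrix $A$, $A_-\succeq0$ is its negative part and $\|A\|_F$ its Frobenius norm.
- $C$ and $c$ are positive universal constants, which may change from line to line.

## 3. Half-Denoising is Stable for Every Distribution

We first compute the recursion on Gaussian variables, which shows what can be hoped for (section 3.1). We then relate the displacement caused by half-denoising to the entropy it creates (section 3.2), and deduce the Wasserstein bound (section 3.3). The proofs are collected in Appendix B.

### 3.1 Gaussian Variables

As computed by Beyler and Bach (2025), $T_\alpha\mathcal N(0,vI)=\mathcal N(0,\tau(v)I)$, where
$$\tau(v)=\frac{(v+(1-\alpha)t)^2}{v+t}=v+(1-2\alpha)t+\frac{\alpha^2t^2}{v+t}.\tag{2}$$
Take $\lambda=0$ and $\pi=\mathcal N(0,v_0I)$. Then $v_{n+1}=\tau(v_n)$ and $W_2(\mu_n,\pi)=\sqrt d\,|\sqrt{v_n}-\sqrt{v_0}|$. There are three cases.

- If $\alpha<1/2$, the choice $v_0=0$ gives $W_2(\mu_n,\pi)\ge\sigma\sqrt{(1-2\alpha)dn}$.
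- If $\alpha>1/2$, choose $v_0=2nt$. Then $v_k\ge nt$ for $k\le n$, so $v_0-v_n\ge((2\alpha-1)n-1)t$, and
$$W_2(\mu_n,\pi)\ge\sigma\sqrt d\;\frac{(2\alpha-1)n-1}{\sqrt{8n}}.$$
- If $\alpha=1/2$, the choice $v_0=0$ gives $v_n\sim t\sqrt{n/2}$, so the error has order $\sigma\sqrt d\,n^{1/4}$.

For each $\alpha\ne1/2$ and large $n$, the worst-case error is therefore at least of order $\sigma\sqrt{dn}$. We will see that for $\alpha=1/2$, no distribution is worse than a Dirac measure by more than a constant factor.

### 3.2 Half-Denoising Does Not Amplify Errors in Kullback–Leibler Divergence

We join $\nu$ to $T\nu$ by the curve $u\mapsto\nu^u$, along which the noise level and the denoiser vary together.

**Lemma 1.** *Let $\nu\in\mathcal P_2$, and let $U$ be smooth with bounded Hessian. The functions differentiated below are locally absolutely continuous on $(0,\infty)$, and*
$$\frac d{du}h(\nu^u)\ge\frac u4\,\mathbb E\operatorname{tr}\big[M_u^{-1}H_u^2\big],\tag{3}$$
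$$\frac d{du}\int U\,d\nu^u=-\frac u4\,\mathbb E\operatorname{tr}\big[\nabla^2U(z_u)M_uH_u\big].\tag{4}$$

Identity (4) is a weak form of the computation along the diffusion ODE in Section 3.3 of Beyler and Bach (2025), who bound the result using derivatives of the data density. We bound it using (3) instead. After integration in $u$, the displacement (4) is at most linear in $(H_u)_-$, while the entropy gain (3) is at least quadratic.

**Proposition 2.** *Let $\pi=e^{-U}$ be a probability density with $\nabla U$ $L$-Lipschitz. For every $\nu\in\mathcal P_2$ and every $\sigma>0$,*
$$\mathrm{KL}(T\nu\,\|\,\pi)\le\mathrm{KL}(\nu\,\|\,\pi)+\frac{dL^2\sigma^4}8.$$

**Corollary 3.** *If moreover $\pi\in\mathcal P_2$, the recursion (1) with $\alpha=1/2$, started from any $\mu_0\in\mathcal P_2$ with finite divergence to $\pi$, satisfies*
$$\mathrm{KL}(\mu_n\|\pi)\le(1-\lambda)^n\,\mathrm{KL}(\mu_0\|\pi)+m\,\frac{dL^2\sigma^4}8.$$

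**Remarks:**

- Regularity is required only of the reference $\pi$. The distribution $\nu$, whose score is used for denoising, can be rough and far from $\pi$. This is why the inequality can be iterated.
- The constant is sharp up to a factor $4$. For $\pi=\mathcal N(0,I/L)$ and $\nu=\mathcal N(0,2I/L)$, (2) shows that the increase is asymptotic to $dL^2\sigma^4/32$ as $\sigma\to0$.
- For $\alpha\ne1/2$, the increase can have order $dL\sigma^2$. Take the same example if $\alpha<1/2$, and $\nu=\mathcal N(0,I/(2L))$ if $\alpha>1/2$.

### 3.3 Half-Denoising Drifts as $n^{1/4}$ in Wasserstein-2, Even for Singular Data

We now remove the assumption on $\pi$ and allow errors. We call $(\mu_n)$ an *$\varepsilon$-orbit* if $\mu_0=\pi$ and there are $\nu_n\in\mathcal P_2$ such that
$$W_2\big(\nu_n,\lambda\pi+(1-\lambda)\mu_n\big)\le\varepsilon,\qquad W_2(\mu_{n+1},T\nu_n)\le\varepsilon.\tag{5}$$
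The first error accounts for the training set: for instance, $\nu_n$ may be an empirical measure. The second accounts for score estimation and discretization. Both can be adversarial.

**Theorem 4.** *For every $d$, $\pi\in\mathcal P_2$, $\sigma>0$, $\lambda\in[0,1]$, $\varepsilon\ge0$ and $n\ge1$, every $\varepsilon$-orbit satisfies*
$$\max_{k\le n}W_2(\mu_k,\pi)\le C\Big(\sigma\sqrt d\,\big(m\log(em)\big)^{1/4}+m\varepsilon\Big).\tag{6}$$
*If $\lambda=\varepsilon=0$, then*
$$W_2(\mu_n,\pi)\le C\sigma\sqrt d\,n^{1/4}\qquad\text{and}\qquad 0\le h(\mu_{2n})-h(\mu_n)\le Cd.\tag{7}$$

**Proposition 5.** *For $\pi=\delta_0$ and all $d,\sigma,\lambda,\varepsilon,n$, some $\varepsilon$-orbit satisfies*
$$\max_{k\le n}W_2(\mu_k,\pi)\ge c\big(\sigma\sqrt d\,m^{1/4}+m\varepsilon\big).$$

**Remarks:**

- The theorem covers atoms, manifolds, fractals and their mixtures, and $\sigma$ need not be small.
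- A perfect sampler would also incur the term $m\varepsilon$. The nonlinear denoising step therefore adds no exponential growth of learning errors to the bound, although the proof uses no contraction property of $T$.
- The comparison with section 3.1 concerns the worst case. For a particular $\pi$, another $\alpha$ can be better, as full-denoising is for a Dirac measure.
- The training distributions can have entropy $-\infty$ at every generation. The proof therefore uses the regularized entropy
$$S(\nu)=\frac1t\int_0^t\Big(h_u-\frac u2F(u)\Big)du,\tag{8}$$
which is finite, concave, continuous for $W_2$, and increased by $T$.

## 4. Without Real Data, the Limit is Gaussian, with a Transition at Half-Denoising

In this section, $\mu_n=T_\alpha^n\pi$, where $\pi\in\mathcal P_2$ has mean $\bar x$. For $\alpha\le1/2$, Shannon's entropy power inequality survives the denoising step.

**Proposition 6.** *Let $\alpha\le1/2$. For every $\nu\in\mathcal P_2$,*
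$$N(T_\alpha\nu)\ge\frac{\big(N(\nu)+(1-\alpha)\sigma^2\big)^2}{N(\nu)+\sigma^2},\tag{9}$$
*with equality for isotropic Gaussians. Moreover, if $v_0=0$ and $v_{n+1}=\tau(v_n)$, then for all $n\ge1$,*
$$\mathrm{KL}\big(\mu_n\,\|\,\mathcal N(\bar x,v_nI)\big)\le\frac{d\,V(\pi)}{2v_n}.$$

Here $v_n\sim(1-2\alpha)\sigma^2n$ for $\alpha<1/2$, and $v_n\sim\sigma^2\sqrt{n/2}$ for $\alpha=1/2$. Above $1/2$, the variance stays bounded.

**Proposition 7.** *Let $\alpha>1/2$ and $v_*=\frac{(1-\alpha)^2}{2\alpha-1}\sigma^2$. Then $\mu_n$ converges weakly to $\mathcal N(\bar x,v_*I)$, which is $\delta_{\bar x}$ when $\alpha=1$. If $\alpha<1$, the convergence holds in total variation, and $\mathrm{KL}(\mu_n\|\mathcal N(\bar x,v_*I))$ is non-increasing.*

These results also identify when a single denoising step is exact. In $\mathcal P_2$, the equation $T_\alpha\nu=\nu$ has no solution for $\alpha\le1/2$. For $\alpha>1/2$, its only solutions are the translates of $\mathcal N(0,v_*I)$.

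## 5. Repeated Half-Denoising Follows a Fourth-Order Diffusion

By (7), exact half-denoising needs on the order of $\sigma^{-4}$ generations to move a distribution by a fixed amount. On that time scale, it is described by the equation of Derrida et al. (1991),
$$\partial_\theta\rho=-\sum_{i,j}\partial_i\partial_j\big(\rho\,\partial_i\partial_j\log\rho\big).\tag{10}$$

**Proposition 8.** *Let $\pi\in\mathcal P_2$. Every sequence $\sigma\to0$ has a subsequence along which $T^{\lfloor8\theta/\sigma^4\rfloor}\pi\to\rho_\theta$ in $W_1$ for all $\theta\ge0$. The limit satisfies $\rho_0=\pi$ and $W_2(\rho_\theta,\rho_{\theta'})\le C\sqrt d\,|\theta-\theta'|^{1/4}$. It has a density for almost every $\theta$, with Fisher information locally integrable on $(0,\infty)$. It solves (10) weakly: for $U\in\mathcal C_c^\infty(\mathbb R^d)$ and $0<\theta_1<\theta_2$,*
$$\int U\,d(\rho_{\theta_2}-\rho_{\theta_1})=\int_{\theta_1}^{\theta_2}\!\!\int_{\{\rho>0\}}\Big(\frac{\nabla\rho^\top\nabla^2U\,\nabla\rho}\rho-\rho\,\Delta^2U\Big)dx\,d\theta.$$

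Equation (10) is, up to a time scale, the Wasserstein gradient flow of the Fisher information (Gianazza et al., 2009). Existence and uniqueness in various settings are studied by Jüngel and Matthes (2008), Fischer (2013) and Matthes et al. (2026). We do not address uniqueness of the limit here.

Matthes et al. (2023) describe (10) as a gradient flow of the entropy for a second-order transport metric. That structure is the continuous counterpart of the pairing between (3) and (4).

## 6. Consequences

### 6.1 How Much Real Data is Needed

Suppose we want $W_2(\mu_n,\pi)\le\delta\sqrt d$ for all $n$, with $\sigma/\delta$ small. By Theorem 4, half-denoising achieves this for every $\pi$ as soon as
$$\lambda\ge C\Big(\frac{\sigma^4}{\delta^4}\log\frac\delta\sigma+\frac\varepsilon{\delta\sqrt d}\Big).$$
For $\alpha<1/2$, identity (12) below gives $V(\mu_{n+1})\ge(1-\lambda)V(\mu_n)+(1-2\alpha)\sigma^2$. A Dirac measure then requires $\lambda\ge(1-2\alpha)\sigma^2/\delta^2$, even without learning errors. Up to a logarithm, half-denoising squares the fraction of real data needed to offset early stopping.

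### 6.2 The Last Step of a Diffusion Model

Beyler and Bach (2025) observe that DDIM ends with full-denoising, while the Euler scheme parametrized by the noise variance ends with half-denoising. When the earlier steps are accurate, our results describe retraining with either sampler. Full-denoising can lose a standard Gaussian in $O(\sigma^{-2})$ generations. Half-denoising preserves every distribution, to a fixed Wasserstein accuracy, for a number of generations of order $\sigma^{-4}$.

## 7. Conclusion

For one denoising step, the best coefficient depends on the regularity of the data. Over many generations, half-denoising has the smallest worst-case error among all fixed coefficients, and its guarantees need no regularity. It also separates the coefficients that spread every distribution indefinitely from those that contract every distribution to a fixed Gaussian.

Two questions remain. We do not know whether the logarithm in (6) is necessary. We have also treated the discretization of the earlier sampling steps as an arbitrary error, and its structure may allow better bounds.

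## Appendix A. Entropy and Fisher Information Under Gaussian Noise

**Integrability.** Each ratio $\partial^kp_u/p_u$ is the conditional expectation of a polynomial in the noise, given the noisy variable. By Jensen's inequality and the independence of signal and noise, every polynomial in the derivatives of $\log p_u$ is integrable against $(1+\|y\|^2)p_u(y)$, locally uniformly in $u>0$. The heat equation $\partial_up_u=\frac12\Delta p_u$ extends this to derivatives in $u$. This justifies the differentiations under the integral sign and the integrations by parts below.

**Classical facts.** The second-order Tweedie formula states that $uJ_u$ is the posterior covariance of $X$, so $J_u\succeq0$. We also have (see, e.g., Dembo et al., 1991)
$$\frac{dh_u}{du}=\frac{F(u)}2,\qquad\frac d{V(\nu)+u}\le F(u)=-\mathbb E\operatorname{tr}H_u\le\frac du,\qquad N(p_u)\ge N(\nu)+u.\tag{11}$$
As functions of $\nu$, $h_u$ is concave and $F(u)$ is convex. Since $\mathbb Es_t=0$ and $\mathbb E[Y\cdot s_t(Y)]=-d$, the map $T_\alpha$ preserves the mean, and
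$$V(T_\alpha\nu)=V(\nu)+(1-2\alpha)t+\alpha^2t^2F(t)/d.\tag{12}$$

We use the HWI inequality for Lebesgue measure (Otto and Villani, 2000; Villani, 2009, Chapter 20). It gives, for every $\mu\in\mathcal P_2$,
$$h(\mu)\le h_u+\sqrt{F(u)}\;W_2(\mu,p_u).\tag{13}$$

**Functions of the Hessian.** Differentiating $\partial_u\log p=\frac12(\Delta\log p+\|s\|^2)$ twice gives $\partial_uH=\frac12\Delta H+(s\cdot\nabla)H+H^2$. For a smooth function $\Phi(u,H)$, the chain rule then yields
$$\partial_u(p\Phi)=\tfrac12\Delta(p\Phi)+p\Big(\Phi_u+D\Phi[H^2]-\tfrac12\sum_kD^2\Phi[\partial_kH,\partial_kH]\Big),\tag{14}$$
where $\Phi_u$ and $D\Phi$ are the derivatives in the first and second arguments. Integrating with $\Phi=\operatorname{tr}H$ recovers the identity $F'(u)=-\mathbb E\operatorname{tr}H_u^2\le0$.

**Entropy of the output.** For $\alpha<1$, $\varphi_\alpha$ is the gradient of a smooth strongly convex function, hence a diffeomorphism. Therefore
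$$h(T_\alpha\nu)=h_t+\mathbb E\log\det\big((1-\alpha)I+\alpha J_t\big)\ge h_t+d\log(1-\alpha).\tag{15}$$
Suppose that $h(\nu)>-\infty$. Then $h(\nu)-h_t=h(X|Y)-h(Y|X)$. Gaussians maximize entropy at fixed covariance, so
$$h(\nu)\le h_t+\tfrac12\mathbb E\log\det J_t.\tag{16}$$
This argument is due to Atalik et al. (2022), who used it to bound the entropy of $\mathbb E[X|Y]$. Together, (15) and (16) give
$$h(T_\alpha\nu)-h(\nu)\ge\mathbb E\operatorname{tr}g(J_t),\qquad g(x)=\log(1-\alpha+\alpha x)-\tfrac12\log x.\tag{17}$$
For $\alpha=1/2$ we have $g\ge0$. Hence $h(\nu^u)\ge h(\nu)$ for all $u>0$.

## Appendix B. Proofs

### B.1 Proofs of Lemma 1, Proposition 2 and Corollary 3

**Proof** (Lemma 1). Apply (14) to $\Phi=\log\det(I+uH/2)$, which is concave in $H$. Its derivatives in $H$ are bounded because $M\succeq I/2$. We obtain
$$\frac d{du}\mathbb E\log\det M\ge\tfrac12\mathbb E\operatorname{tr}\big[M^{-1}(H+uH^2)\big].$$
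By (11),
$$\frac{dh_u}{du}=-\tfrac12\mathbb E\operatorname{tr}H=-\tfrac12\mathbb E\operatorname{tr}\big[M^{-1}(H+\tfrac u2H^2)\big].$$
Adding the two lines and using (15) proves (3).

For (4), we have $\nabla z=M$ and $\partial_us=\frac12\nabla\cdot H+Hs$. One integration by parts gives
$$\frac d{du}\int U(z)\,p=\int p\,\nabla U(z)\cdot\Big(\frac s2+\frac u2\partial_us-\frac12Ms\Big)=\frac u4\int p\,\nabla U(z)\cdot(\nabla\cdot H+Hs).$$
Since $p(\nabla\cdot H+Hs)=\nabla\cdot(pH)$, a second one gives (4). ∎

For the rest of the appendix, define
$$b(u)=u\Big(\frac1d\,\mathbb E\|(H_u)_-\|_F^2\Big)^{1/2},\qquad\beta(\nu)=\Big(\frac1t\int_0^tb(u)^2du\Big)^{1/2}.$$
Both lie in $[0,1]$, because $H_u\succeq-I/u$. By Cauchy–Schwarz,
$$uF(u)\le u\,\mathbb E\operatorname{tr}(H_u)_-\le d\,b(u).\tag{18}$$

**Lemma 9.** *Let $\nu\in\mathcal P_2$, and let $U$ have an $L$-Lipschitz gradient. Then*
$$\Big|\int U\,d(T\nu-\nu)\Big|\le\frac{Ld}2\int_0^tb(u)\,du\le\frac{Ldt}2\beta(\nu),\tag{19}$$
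$$h(T\nu)\ge h(\nu)+\frac d4\int_0^t\frac{b(u)^2}u\,du\ge h(\nu)+\frac d4\beta(\nu)^2\quad\text{if }h(\nu)>-\infty,\tag{20}$$
$$h(T\nu)\ge S(\nu)+\frac d8\beta(\nu)^2.\tag{21}$$

**Proof.** By mollification, we may assume that $U$ is smooth. The nuclear norm of $MH=H+\frac u2H^2$ is at most $2\operatorname{tr}H_-+\operatorname{tr}H+\frac u2\operatorname{tr}H^2$. Thus (4), (18) and $F'=-\mathbb E\operatorname{tr}H^2$ give
$$\Big|\frac d{du}\int U\,d\nu^u\Big|\le L\Big(\frac d2\,b(u)-\frac d{du}\frac{u^2F(u)}8\Big).$$
As $u\to0$, we have $u^2F(u)\to0$ and $W_2(\nu^u,\nu)\le\frac32\sqrt{ud}\to0$. Integrating and dropping the term $-t^2F(t)/8$ proves (19).

On the negative eigenspace of $H$ we have $M^{-1}\succeq I$. The right side of (3) is therefore at least $d\,b(u)^2/(4u)$. Integrate from $u_0$ to $t$, use $h(\nu^{u_0})\ge h(\nu)$, and let $u_0\to0$ to get (20).

For (21), let $x_1,\dots,x_d\ge-1/2$ be the eigenvalues of $uH/2$, so that $\mathbb E\sum_ix_i=-\frac u2F(u)$. By (15) and (3),
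$$\frac d{du}\big(u\,h(\nu^u)\big)\ge h_u+\mathbb E\sum_i\Big(\log(1+x_i)+\frac{x_i^2}{1+x_i}\Big)=h_u-\frac u2F(u)+\mathbb E\sum_i\kappa(x_i),$$
where $\kappa(x)=\log(1+x)-\frac x{1+x}$. Since $\kappa(0)=0$ and $\kappa'(x)=x/(1+x)^2$, we have $\kappa(x)\ge\frac12\min(x,0)^2$. The last expectation is thus at least $d\,b(u)^2/8$.

Finally, (11) and (15) give $h(\nu^u)\ge h_t-\frac d2\log(t/u)-d\log2$, so $\liminf_{u\to0}u\,h(\nu^u)\ge0$. Integrating over $(0,t]$ proves (21). ∎

**Proof** (Proposition 2 and Corollary 3). We may assume that $\mathrm{KL}(\nu\|\pi)=\int U\,d\nu-h(\nu)$ is finite. By (19) and (20),
$$\mathrm{KL}(T\nu\|\pi)-\mathrm{KL}(\nu\|\pi)\le d\int_0^t\Big(\frac{Lb(u)}2-\frac{b(u)^2}{4u}\Big)du\le d\int_0^t\frac{L^2u}4\,du=\frac{dL^2t^2}8.$$
The corollary follows from convexity of the divergence and $\sum_{j<n}(1-\lambda)^j\le m$. ∎

### B.2 Proofs of Theorem 4 and Proposition 5

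We first show that the entropy gain survives a perturbation of the training distribution.

**Lemma 10.** *The functional $S$ is concave on $\mathcal P_2$, and $\max(h(\nu),h_t-d)\le S(\nu)\le h_t$. If $W_2(\nu,\bar\nu)\le\eta\sqrt{td}$, then*
$$S(T\nu)\ge S(\bar\nu)+\frac d{16}\beta(\nu)^2-Cd\,\eta^{4/3}.\tag{22}$$

**Proof.** The integrand in (8) is concave in $\nu$. By (11), it lies between $h_t-\frac d2\log(t/u)-\frac d2$ and $h_t$, which gives $h_t-d\le S\le h_t$. Since $F$ is non-increasing, for $v<u$ we have
$$h_u-\tfrac{u-v}2F(u)\ge h_v\ge h(\nu).$$
Letting $v\to0$ shows that $S(\nu)\ge h(\nu)$.

Write $\beta=\beta(\nu)$, and use bars for quantities attached to $\bar\nu$. Convolution does not increase $W_2$, so (13) gives
$$\bar h_u-h_u\le\eta\sqrt{td\,F(u)},\qquad h_u-\bar h_u\le\eta\sqrt{td\,\bar F(u)}.\tag{23}$$
In particular, $|h_u-\bar h_u|\le d\eta\sqrt{t/u}$. Using also (18),
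$$\frac t4\bar F(t)\le\bar h_t-\bar h_{t/2}\le\frac12\int_{t/2}^tF(u)\,du+(1+\sqrt2)d\eta\le d\Big(\beta+\frac52\eta\Big).$$
Hence
$$\sqrt{t\bar F(t)/d}\le\min\big(1,\sqrt{4\beta+10\eta}\big)\le2\sqrt\beta+4\eta^{1/3}.$$

An integration by parts in (8) gives $S=\frac2t\int_0^th_u\,du-h_t$. By (23) and (18),
$$S(\bar\nu)-S(\nu)\le d\eta\Big(\frac2t\int_0^t\sqrt{\frac{t\,b(u)}u}\,du+2\sqrt\beta+4\eta^{1/3}\Big)\le d\eta\big(7\sqrt\beta+4\eta^{1/3}\big).$$
In the last step, Hölder's inequality with exponents $4$ and $4/3$ bounds the first term in parentheses by $2\cdot3^{3/4}\sqrt\beta$. Young's inequality gives $7\eta\sqrt\beta\le\beta^2/16+C\eta^{4/3}$. We conclude using $S(T\nu)\ge h(T\nu)$ and (21). ∎

The next lemma converts bounds on smooth test functions into Wasserstein bounds. Its first inequality is due to Rio in dimension one and to Bołbotowski and Bouchitté (2025) in general. We include a proof because we also need the second.

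**Lemma 11.** *Let $\mu,\pi\in\mathcal P_2$ and $W=W_2(\mu,\pi)$. There is a function $U$ with $1$-Lipschitz gradient such that*
$$\int U\,d(\mu-\pi)\ge W^2/4\qquad\text{and}\qquad\|\nabla U\|_{L^2(\pi)}\le W.$$

**Proof.** An optimal coupling $X\sim\pi$, $X'\sim\mu$ satisfies $X'\in\partial\phi(X)$ for some proper lower semicontinuous convex function $\phi$. Let
$$\psi(w)=\min_x\big\{\phi(x)+\tfrac12\|x-w\|^2\big\}$$
be its Moreau envelope. It is convex, has a $1$-Lipschitz gradient, and satisfies $\nabla\psi(X+X')=X'$.

Set $U(z)=\frac12\psi(2z)-\frac12\|z\|^2$. Its gradient is $1$-Lipschitz and equals $D=(X'-X)/2$ at the midpoint $(X+X')/2$. Expanding around that midpoint gives
$$U(X')-U(X)\ge2\|D\|^2-\|D\|^2,\qquad\|\nabla U(X)\|\le2\|D\|.$$
The result follows from $\mathbb E\|D\|^2=W^2/4$. ∎

**Proof** (Theorem 4, bound (6)). Replace each $\mu_{j+1}$ by $T\nu_j$. This moves it by at most $\varepsilon$, and the first condition in (5) still holds with $2\varepsilon$. We may therefore assume that $\mu_{j+1}=T\nu_j$.

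Let $W=\max_{j\le n}W_2(\mu_j,\pi)$ be attained at $k$, and set
$$x=\frac W{\sqrt{td}},\qquad\eta=\frac\varepsilon{\sqrt{td}},\qquad\bar\nu_j=\lambda\pi+(1-\lambda)\mu_j,\qquad\beta_j=\beta(\nu_j).$$
For $0\le j<k$, let $w_j=(1-\lambda)^{k-1-j}$, so that $\sum_jw_j\le m$. Put $B=\sum_jw_j\beta_j^2$.

*Step 1: $B$ controls the distance.* Take $U$ from Lemma 11 for the pair $(\mu_k,\pi)$. Since $W_2(\bar\nu_j,\pi)\le W$, we have $\|\nabla U\|_{L^2(\bar\nu_j)}\le2W$. A Taylor expansion along an optimal coupling gives $\int U\,d(\nu_j-\bar\nu_j)\le2W\varepsilon+\varepsilon^2/2$. With (19),
$$\int U\,d(\mu_{j+1}-\pi)\le(1-\lambda)\int U\,d(\mu_j-\pi)+2W\varepsilon+\frac{\varepsilon^2}2+\frac{td}2\beta_j.$$
Unrolling this inequality and applying Cauchy–Schwarz yields
$$\frac{x^2}4\le2m\eta x+\frac{m\eta^2}2+\frac12\sqrt{mB}.\tag{24}$$

*Step 2: the entropy controls $B$.* By (22) and concavity of $S$,
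$$S(\mu_{j+1})-S(\pi)\ge(1-\lambda)\big(S(\mu_j)-S(\pi)\big)+\frac d{16}\beta_j^2-Cd\eta^{4/3}.$$
Hence $\frac d{16}B\le S(\mu_k)-S(\pi)+Cdm\eta^{4/3}$.

We compare the two entropies at noise variance $mt\ge t$. Lemma 10, (11) and (13) give
$$S(\mu_k)\le h(\mu_k*\gamma_{mt})\le h(\pi*\gamma_{mt})+W\sqrt{\frac d{mt}}\le S(\pi)+d\Big(1+\frac{\log m}2+\frac x{\sqrt m}\Big).$$
Therefore
$$B\le C\Big(\log(em)+\frac x{\sqrt m}+m\eta^{4/3}\Big).$$

*Step 3: conclusion.* Substituting into (24),
$$x^2\le C\Big(m\eta x+m\eta^2+\sqrt{m\log(em)}+m^{1/4}\sqrt x+m\eta^{2/3}\Big).$$
Let $A=(m\log(em))^{1/4}+m\eta\ge1$. Then $m\eta^2\le A^2$ and $m\eta^{2/3}=(m^{1/4})^{4/3}(m\eta)^{2/3}\le A^2$. Thus $x^2\le C(Ax+A^2+A^{3/2}\sqrt x)$, which implies $x\le CA$. ∎

**Proof** (Theorem 4, bound (7)). Now $\mu_{j+1}=T\mu_j$ and $\beta_j=\beta(\mu_j)$. By (15), $h(\mu_j)$ is finite for $j\ge1$. Lemma 11, (19) and (20) give, for $0\le k<l$ and $j\ge1$,
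$$W_2^2(\mu_k,\mu_l)\le2td\sum_{i=k}^{l-1}\beta_i,\qquad h(\mu_{j+1})-h(\mu_j)\ge\frac d4\beta_j^2.\tag{25}$$

Fix $k\ge1$. Let $q=\mu_{k-1}*\gamma_t$, with Fisher information $F_q$. Integrating (18) over $(0,t)$ and using monotonicity of $F$ gives $tF_q\le2d\beta_{k-1}$. We also have
$$tF_q\le d,\qquad h(q)\le h(\mu_k)+d\log2,\qquad W_2(q,\mu_k)\le\tfrac t2\sqrt{F_q}.$$
Applying (13) at $q$, we obtain
$$\frac{h(\mu_l)-h(\mu_k)}d\le\frac32+\Big(2\min(1,2\beta_{k-1})\sum_{i=k}^{l-1}\beta_i\Big)^{1/2}.\tag{26}$$
In particular, $h(\mu_{k+1})-h(\mu_k)\le3d$. This proves the entropy bound for $n=1$.

For $n\ge2$, define the non-increasing sequence $a_k=(h(\mu_{2n})-h(\mu_k))/d$. For $2\le k\le n$, (25) gives
$$\beta_{k-1}\le2\sqrt{a_{k-1}-a_k},\qquad\sum_{i=k}^{2n-1}\beta_i\le\sqrt{8na_k}.$$
Thus (26) becomes
$$a_k\le\tfrac32+C\big(n\,a_k(a_{k-1}-a_k)\big)^{1/4}.$$
Suppose that $a_n\ge3$. For $2\le k\le n$, we then have $a_{k-1}-a_k\ge c\,a_k^3/n$ and $a_{k-1}\le a_k+3\le2a_k$. It follows that
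$$\frac1{a_k^2}-\frac1{a_{k-1}^2}\ge\frac{a_{k-1}-a_k}{a_k^2\,a_{k-1}}\ge\frac c{2n}.$$
Summing over $k$ gives $a_n^{-2}\ge c/4$. In all cases $a_n\le C$, which is the entropy bound.

By (25), $\sum_{i=n}^{2n-1}\beta_i\le C\sqrt n$ for every $n\ge1$. Summing over dyadic blocks and using $\beta_0\le1$ gives $\sum_{i<n}\beta_i\le C\sqrt n$. The first inequality in (25) concludes the proof. ∎

**Proof** (Proposition 5). Let $\nu_j$ be the translate of $\lambda\delta_0+(1-\lambda)\mu_j$ by a fixed vector of norm $\varepsilon$, and let $\mu_{j+1}=T\nu_j$. Since $\sum_{j<n}(1-\lambda)^j\ge m/2$, the mean of $\mu_n$ has norm at least $m\varepsilon/2$.

Let $\bar V=\max_{k\le n}V(\mu_k)$. By (11) and (12), $V(T\nu)\ge\tau(V(\nu))$. The function $\tau$ is increasing, and $V(\nu_j)\ge(1-\lambda)V(\mu_j)$. Hence, for $j<n$,
$$V(\mu_{j+1})\ge(1-\lambda)V(\mu_j)+\frac{t^2}{4(\bar V+t)}.$$
This gives $\bar V(\bar V+t)\ge mt^2/8$, so $\bar V\ge ct\sqrt m$. Finally, $W_2^2(\mu,\delta_0)$ is the squared norm of the mean of $\mu$ plus $d\,V(\mu)$. ∎

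### B.3 Proofs of Propositions 6 and 7

Both proofs use a tangent inequality for the function $g$ in (17). If $g'(x_0)\le0$, that is, if $\alpha x_0\le1-\alpha$, then
$$g(x)\ge g(x_0)+g'(x_0)(x-x_0)\qquad\text{for all }x>0.\tag{27}$$
Indeed, $g(x)-g'(x_0)x$ is a convex function of $\log x$, with a critical point at $x_0$. For $0<\alpha<1$ it is strictly convex, so equality holds only at $x_0$.

**Proof** (Proposition 6). Write $N=N(\nu)$ and $P=N(p_t)\ge N+t$. If $N=0$, (9) follows from (15).

If $N>0$, (16) says that $\frac1d\mathbb E\log\det J_t\ge\log(N/P)$. The function $y\mapsto\log(1-\alpha+\alpha e^y)$ is convex and non-decreasing. Jensen's inequality in (15) therefore gives
$$N(T_\alpha\nu)\ge P\,(1-\alpha+\alpha N/P)^2.$$
For $\alpha\le1/2$, the right side increases with $P\ge N$. Its value at $P=N+t$ is $\tau(N)$, which proves (9). The equality case is (2).

Next, for $\nu$ with mean $\bar x$ and $N>0$, and for $v>0$, set
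$$K(\nu,v)=\frac{2v}d\,\mathrm{KL}\big(\nu\,\|\,\mathcal N(\bar x,vI)\big)=V(\nu)-v-v\log\frac Nv.$$
We claim that $K(T_\alpha\nu,\tau(v))\le K(\nu,v)$.

Define $w$ by $F(t)=d/(w+t)$. Then $\frac1d\mathbb E\operatorname{tr}J_t=w/(w+t)$, and $w>0$. Applying (27) at $x_0=w/(w+t)$ in (17), and using (12), we get
$$N(T_\alpha\nu)\ge N\,\frac{\tau(w)}w,\qquad V(T_\alpha\nu)=V(\nu)+\tau(w)-w.$$
Let $r=\min(w,N)$. Using (9) when $r=N$, and the fact that $\tau(w)-w$ is non-increasing, we obtain
$$N(T_\alpha\nu)\ge N\,\frac{\tau(r)}r,\qquad V(T_\alpha\nu)\le V(\nu)+\tau(r)-r.$$
With $Q(r,v)=r-v-v\log(r/v)$, these inequalities give
$$K(T_\alpha\nu,\tau(v))-K(\nu,v)\le Q(\tau(r),\tau(v))-Q(r,v)-(\tau(v)-v)\log\frac Nr.$$
For $\alpha\le1/2$, we have $\tau(y)\ge y$ and $0\le\tau'\le1$. The last term is therefore non-positive, and
$$Q(\tau(r),\tau(v))=\int_v^r\frac{\tau(y)-\tau(v)}{\tau(y)}\tau'(y)\,dy\le\int_v^r\frac{y-v}y\,dy=Q(r,v).$$
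This proves the claim.

Finally, (9) gives $N(\mu_1)\ge v_1$, and (12) gives $V(\mu_1)\le V(\pi)+v_1$. Hence $K(\mu_n,v_n)\le K(\mu_1,v_1)\le V(\pi)$. ∎

**Proof** (Proposition 7). Let $x_*=(1-\alpha)^2/\alpha^2$, and let $J^{(n)}$ be the matrix $J_t$ associated with $\mu_n$. Identity (12) reads
$$V(\mu_{n+1})-V(\mu_n)=-\frac{\alpha^2t}d\,\mathbb E\operatorname{tr}(J^{(n)}-x_*I).\tag{28}$$

If $\alpha<1$, a direct computation gives $g(x_*)=0$ and $g'(x_*)=-\alpha^2t/(2v_*)$. By (27), the function $R(x)=g(x)-g'(x_*)(x-x_*)$, extended by $R(0)=+\infty$, is non-negative and vanishes only at $x_*$. With $\mu_*=\mathcal N(\bar x,v_*I)$, (17) and (28) give, for $n\ge1$,
$$\mathrm{KL}(\mu_n\|\mu_*)-\mathrm{KL}(\mu_{n+1}\|\mu_*)\ge\mathbb E\operatorname{tr}R(J^{(n)}).$$
The same holds for $n=0$ if the first divergence is finite. If $\alpha=1$, we take $R(x)=x$ and use (28) directly. In both cases, the variances are bounded and $\mathbb E\operatorname{tr}R(J^{(n)})\to0$.

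The sequence $(\mu_n)$ is therefore tight, and any weak limit point $\mu_\infty$ has mean $\bar x$. Along the corresponding subsequence, the densities of $\mu_n*\gamma_t$ converge locally uniformly, with all their derivatives, to the positive density $p$ of $\mu_\infty*\gamma_t$. By Fatou's lemma, $I+t\nabla^2\log p=x_*I$ everywhere. Thus $p$ is Gaussian with variance $t/(1-x_*)=v_*+t$. Dividing characteristic functions gives $\mu_\infty=\mathcal N(\bar x,v_*I)$, which proves weak convergence.

For $\alpha<1$, the denoisers converge locally in $\mathcal C^1$ to an invertible affine map. They are all $(1-\alpha)$-strongly monotone, so their inverses converge pointwise. By the change of variables formula, the densities of $\mu_{n+1}$ converge pointwise to that of $T_\alpha\mu_*=\mu_*$. Scheffé's lemma gives convergence in total variation. ∎

### B.4 Proof of Proposition 8

**Proof.** Let $\mu_n=T^n\pi$. For $\theta=(nt^2+u^2)/8$ with $0<u\le t$, define
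$$p^\theta=\mu_n*\gamma_u,\qquad q^\theta=\mu_n*\gamma_t,\qquad\tilde\mu_\theta=(\mu_n)^u.$$
The curve $\tilde\mu$ is continuous and interpolates the $\mu_n$. We have $d\theta=\frac u4du$ on each generation. Below, $s$, $H$, $M$, $z$ and expectations refer to $p^\theta$.

*Step 1: compactness in time.* The three measures above are within $2\sqrt{td}$ of $\mu_n$ in $W_2$. Applying (7) from $\mu_k$ gives $W_2(\mu_k,\mu_l)\le C\sqrt d\,(|k-l|t^2)^{1/4}$. Closed $W_2$-balls are compact for $W_1$. By the Arzelà–Ascoli argument, along a subsequence all these curves converge in $W_1$, for every $\theta$, to one curve $\rho$. It has the stated initial value and Hölder bound.

*Step 2: bounds in space.* Fix a compact interval $\Lambda\subset(0,\infty)$. In the rest of the proof, constants may depend on $d$ and $\Lambda$, and $t$ is small. The entropy bound in (7), together with (3), gives
$$\int_\Lambda\mathbb E\|H_-\|_F^2\,d\theta\le C.$$
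An integration by parts shows that
$$\mathbb E\|s\|^4=-\mathbb E\big[\|s\|^2\operatorname{tr}H+2s^\top Hs\big]\le(\sqrt d+2)\,\mathbb E\big[\|s\|^2\|H_-\|_F\big].$$
Hence $\int_\Lambda\mathbb E\|s\|^4d\theta\le C$.

Since $\mathbb E\operatorname{tr}H\le0$, the expected nuclear norm of $H$ is at most $2\,\mathbb E\operatorname{tr}H_-$. As $\nabla^2p=p(H+ss^\top)$, the density $p$ is bounded in $L^1(\Lambda;W^{2,1})$. The bounds on this norm and on the fourth moment of the score also hold for $q$, because $q^\theta$ is a convolution of $p^\theta$ and its score is a conditional expectation of $s$.

*Step 3: strong convergence.* We have $\|f-f*\gamma_\delta\|_{W^{1,1}}\le C\sqrt\delta\,\|f\|_{W^{2,1}}$. For fixed $\delta$, Step 1 gives $p*\gamma_\delta\to\rho*\gamma_\delta$ in $L^1(\Lambda;W^{1,1})$. Thus $p$ is Cauchy in that space and converges to $\rho$.

For every measurable $E\subset\Lambda\times\mathbb R^d$, Step 2 gives $\int_Ep\|s\|^2\le C(\int_Ep)^{1/2}$. We apply this bound on $\{\rho=0\}$, and use it with Vitali's theorem on $\{\rho>0\}$, to obtain
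$$p\,ss^\top\longrightarrow\frac{\nabla\rho\,\nabla\rho^\top}\rho\,\mathbf 1_{\rho>0}\qquad\text{in }L^1(\Lambda\times\mathbb R^d).\tag{29}$$
The same argument applies to $q$. The Fisher informations $F(u)$ of $p^\theta$ and $F(t)$ of $q^\theta$ therefore satisfy $\int_\Lambda(F(u)-F(t))\,d\theta\to0$.

Over one full generation,
$$\int u\,\mathbb E\|H\|_F^2\,d\theta=-\frac14\int_0^tu^2F'(u)\,du=2\int\big(F(u)-F(t)\big)\,d\theta.$$
Both integrands are non-negative. Applying the preceding convergence on a slightly larger interval, we get
$$\int_\Lambda u\,\mathbb E\|H\|_F^2\,d\theta\to0.\tag{30}$$

*Step 4: the equation.* By (4),
$$\int U\,d(\tilde\mu_{\theta_2}-\tilde\mu_{\theta_1})=-\int_{\theta_1}^{\theta_2}\mathbb E\operatorname{tr}\big[\nabla^2U(z)MH\big]\,d\theta.$$
Replacing $M$ by $I$ changes the integrand by at most $C_U\,u\,\mathbb E\|H\|_F^2$, where $C_U$ depends on $U$ and $d$. Replacing $z(y)$ by $y$ then changes it by at most
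$$C_U\,u\,\mathbb E\big[\|s\|\,\|H\|_F\big]\le C_U\sqrt d\,\big(u\,\mathbb E\|H\|_F^2\big)^{1/2}.$$
Both errors vanish after integration, by (30). Since $pH=\nabla^2p-p\,ss^\top$, the remaining expression is
$$\int_{\theta_1}^{\theta_2}\!\!\int\big(p\,s^\top\nabla^2U\,s-p\,\Delta^2U\big)\,dx\,d\theta.$$
By (29), it converges to the expression in the statement. ∎
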